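# Memory and regret in on-line learning of disjunctions with label noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the labels of a $k$ out of $n$ variable monotone disjunction are flipped independently at a fixed known rate, the direct Bayes algorithm has regret $O(k\log n)$ over any number $T$ of trials, but it keeps about $n^k$ weights. We study what remains of this guarantee when only $s$ bits are kept between trials.

For $T$ polynomial in $n$ and $s$ between about $n\log T$ and $nT$, the optimal regret is $\min\{\sqrt T,\,nT/s\}$. This is tight up to a factor $n^\delta k\log n$, for any fixed $\delta>0$ and all $k$ above a constant. The first term is attained by Winnow with a new update policy.

For fixed $k$ and independent attributes that equal 0 with probability $n^{-a}$, $0<a<1$, we also treat memory of size $n^{\Theta(k)}$. With $s=n^\sigma$ and $T=n^\tau$, the exponent of the optimal regret is within $3/a$ of $\rho=\min\{\tau-ak,\ a(k-\sigma),\ k-\sigma/a\}$, provided that $\sigma>1$ and $\rho\ge3$. The lower bounds are unconditional and allow randomization and unlimited computation.

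*Keywords:* On-line learning; Bayes algorithm; Classification noise; Memory lower bounds; Multiplicative updates

## 1. Introduction

We study on-line learning of monotone disjunctions of at most $k$ out of $n$ variables when each label is flipped independently with probability $\nu$. The learner's *regret* is its expected number of mistakes minus that of the target disjunction.

Helmbold, Panizza and Warmuth [11] call an algorithm *direct* if it keeps a weight for each disjunction, and *indirect* if, like Winnow [13], it keeps $O(n)$ weights. Starting from the direct Bayes algorithm for this noise model, they ask how its weights can be collapsed. They find a collapse for an expanded model in which every attribute has its own label bit, and they report that their attempts with ordinary binary labels were unsuccessful.

We show that with binary labels every collapse has a large cost, and we compute that cost. Since a real number can encode an entire history, we measure the weights in bits. We put no other restriction on the algorithm.

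Our first trade-off concerns arbitrary instances, polynomial horizons, and $k$ at least a large constant. For $s$ between about $n\log T$ and $nT$, the best regret is
$$\min\{\sqrt T,\ nT/s\}\tag{1.1}$$
up to a factor $n^\delta k\log n$ (Theorem 3). At this precision, an indirect algorithm is as good as any algorithm with $n\sqrt T$ bits. Beyond that point, the best use of memory is to store raw examples.

Our second trade-off covers the range between $n$ and $n^k$ weights, for independent attributes and fixed $k$ (Theorem 4). We find the optimal regret up to a power of $n$ that does not depend on $k$. One of three strategies is always optimal at this precision:

- predict 1 throughout;
- keep a counter for each short disjunction;
- guess part of the target and store the examples that this part does not explain.

The closest precursor of our lower bounds is the work of Garg, Hastings, Pabbaraju and Sharan [8] on planted structures in streams. If a fraction $\varepsilon$ of the $n$-bit examples is planted, their bounds have the form $sT\gtrsim n/\varepsilon^2$, up to factors depending on the planted set, and they allow several passes. A bound of this form corresponds to regret $\sqrt{nT/s}$. That agrees with (1.1) at the two ends of the range, but is smaller by $T^{1/4}$ in the middle. Shamir [17] earlier bounded the product of memory and sample size for finding one biased coordinate. Trade-offs for unstructured experts [15, 18] use inputs with one bit per expert, whereas our examples have only $n+1$ bits.

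Raz [16] and Garg, Raz and Tal [10] developed memory lower bounds for nearly orthogonal classes such as parities. Noise was added in [9], and the optimal bound for noisy parity was obtained recently [19, 20]. We borrow from [16] the idea of discarding probability mass when the posterior becomes too large. Disjunctions, however, can be learned with $n$ weights from polynomially many examples, so our argument has to locate a particular polynomial threshold. A related gap between $1/\varepsilon$ and $1/\varepsilon^2$ noisy examples is known for statistical query learning of halfspaces [5].

Section 2 fixes the model, and Section 3 analyzes a direct and an indirect algorithm. Section 4 develops a general technique for lower bounds. Section 5 applies it to disjunctions.

## 2. An overview of on-line learning with bounded memory

We identify a disjunction $d$ with its set of variables and with its indicator vector. Thus $d(x)=1$ exactly when $d\cdot x\ge1$. On trial $t$ the algorithm sees $x_t\in\{0,1\}^n$, predicts $\hat y_t$, and receives $y_t$. The label is $d(x_t)$, flipped independently with a fixed known probability $\nu\in(0,1/2)$, as in [1]. The regret over $T$ trials is
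$$\mathbf E\sum_t 1[\hat y_t\ne y_t]-\nu T=(1-2\nu)\sum_t\Pr[\hat y_t\ne d(x_t)].\tag{2.1}$$

An *$s$-bit algorithm* ends trial $t$ in one of at most $2^s$ states $M_t$. Its prediction is a function of $(M_{t-1},x_t)$, and its next state is a function of $(M_{t-1},x_t,y_t)$. These functions may depend on $t$, on the parameters, and on a random string that is not charged to the memory. Our lower bounds use a random target, so in their proofs we fix this string.

Let $R(n,k,T,s)$ be the smallest regret that an $s$-bit algorithm can guarantee for all targets with at most $k$ variables and all instance sequences. We write $D=k\ln(en/k)$. There are at most $e^D$ such targets.

## 3. A direct and an indirect algorithm

### 3.1. The direct Bayes algorithm

The direct Bayes algorithm starts from the uniform prior and predicts the label with the larger posterior weight. Bounds of the following kind are well known [3].

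**Lemma 1.** *The direct Bayes algorithm has regret at most $2D/(1-2\nu)$. Consequently, for $s\ge n+1$,*
$$R(n,k,T,s)\le\frac{2D}{1-2\nu}\left\lceil\frac{T}{\lfloor s/(n+1)\rfloor}\right\rceil .$$

**Proof.** On every sequence, the log loss of the Bayes mixture exceeds that of the target by at most $D$. The conditional expectation of the excess on one trial is a relative entropy. If $\hat y_t\ne d(x_t)$, the two label probabilities differ by at least $(1-2\nu)/2$, so this relative entropy is at least $(1-2\nu)^2/2$ by Pinsker's inequality. The first claim now follows from (2.1).

For the second, store the examples, recompute the posterior from them on each trial, and restart whenever the memory is full. □

### 3.2. Winnow with a randomized update policy

The usual analysis of Winnow charges for attribute errors [2], and label noise can produce about $\nu kT$ of them. The algorithm of Fig. 1 keeps Winnow's prediction rule and update function, but it sometimes updates after a correct prediction.

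> **Input:** $n$, $k$, $\nu$, and $0<\eta\le1/4$.
>
> **Initialization:** $w_i=k/n$ for $i=1,\dots,n$.
>
> **Prediction Rule:** Predict 1 if $w\cdot x>1/2$, and 0 otherwise.
>
> **Update Function:** Multiply each $w_i$ by $e^{\eta(2y-1)x_i}$.
>
> **Update Policy:** Update with probability $(1-\nu)/\max\{1,w\cdot x\}$ after a mistake, and with probability $\nu/\max\{1,w\cdot x\}$ otherwise.

*Fig. 1. Winnow with a randomized update policy.*

Correcting an update for a known noise rate goes back to Bylander [4]. Scaling by the current score is used for additive updates in [6], where an excess of order $T^{3/4}$ over the noise bound is obtained under the more general Massart noise.

**Theorem 1.** *With $\eta=\min\{1/4,\sqrt{D/(2\nu T)}\}$, the algorithm of Fig. 1 uses $n\lceil\log_2(2T+1)\rceil$ bits and has regret at most $12\sqrt{\nu DT}+16D$.*

**Proof.** Each weight is determined by an integer in $[-T,T]$, which gives the memory bound. We use the standard potential $\Phi=\sum_iw_i-\sum_{i\in d}\ln w_i$. It is nonnegative and initially at most $D$.

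Put $r=w\cdot x$ and $\bar y=\nu+(1-2\nu)\hat y$. An update occurs with probability $|y-\bar y|/\max\{1,r\}$ and changes $\Phi$ by at most $\eta(2y-1)(r-d\cdot x)+\eta^2r$. Therefore
$$\mathbf E\,\Delta\Phi\le\eta(1-2\nu)\frac{(d(x)-\hat y)(r-d\cdot x)}{\max\{1,r\}}+\eta^2\,\mathbf E|y-\bar y|.$$
If $\hat y=d(x)$, the fraction is zero and $\mathbf E|y-\bar y|\le2\nu$. Otherwise the fraction is at most $-1/2$, and $\mathbf E|y-\bar y|\le(1-2\nu)+2\nu$. Hence
$$\mathbf E\,\Delta\Phi\le-\tfrac\eta4(1-2\nu)1[\hat y\ne d(x)]+2\nu\eta^2.$$
Summing over the trials bounds the regret by $4D/\eta+8\nu\eta T$. Substituting $\eta$ finishes the proof. □

## 4. A technique for proving lower bounds

### 4.1. The framework

Let $\pi$ be the uniform prior on a finite set $\Theta$, and write $\langle h\rangle$ for the average of $h(d)$ under $\pi$. Let $Q$ be a reference distribution on a finite set of examples. Given the target $d$, the examples $z_1,z_2,\dots$ are independent with distribution $(1+f_d)Q$, where $f_d\ge-1$, $|f_d|\le b$ and $\mathbf E_Qf_d=0$. We write $f(z)$ for the function $d\mapsto f_d(z)$.

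In this section $n$ is only a size parameter. We use four conditions, with positive parameters $\chi,\lambda,\varphi$ and a positive integer $m$.

**C1** $\mathbf E_Qf_d^2\le\chi$ for every $d$.

**C2** $\mathbf E_Q\langle hf(z)\rangle^2\le\lambda\langle h^2\rangle$ for every $h:\Theta\to\mathbb R$.

**C3** For every $H\subseteq\Theta$, except with $Q$-probability $n^{-C}$,
$$\langle1_H|f(z)|\rangle\le\frac{\pi(H)+\varphi}{mn^\delta}.$$

**C4** For every $H\subseteq\Theta$ and every $h$ with $|h|\le1_H$, except with $Q$-probability $n^{-C}2^{-s/m}$,
$$|\langle hf(z)\rangle|\le\frac{\pi(H)+\varphi}{sn^\delta}.$$

Informally, $m$ is the number of examples that fit in memory. Condition C2 limits what counters can learn. Condition C3 says that $m$ examples touch only a small part of any set of targets whose measure exceeds $\varphi$.

**Theorem 2.** *For all $A,b\ge1$ and $0<\delta\le1$ there is a constant $C$ such that the following holds for all large $n$. Suppose that $T,s,m,1/\varphi\le n^A$ and that C1–C4 hold. Then, for every $s$-bit algorithm and every $t\le T$, any guess of $d$ computed from $M_t$ is correct with probability at most*
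$$n^\delta\left(sT\lambda+T\chi\varphi+1/|\Theta|\right)+1/n.\tag{4.1}$$

### 4.2. Capped likelihood ratios

In the rest of this section, probabilities and expectations are under $Q$ unless stated otherwise. Set
$$\ell=\lceil\ln^2n\rceil,\quad J=\lceil2A/\delta\rceil,\quad E=\lceil4A/\delta\rceil+1,\quad L=n^{\delta/8},\quad K=L^{1/(J(E+1))}.$$
Note that $K$ is a fixed positive power of $n$. We may assume $\chi\le b^2$. Put $W=\lceil1/\chi\rceil$ and $B=\lceil n^{\delta/4}\rceil$.

The *level* $e(t)$ of a time $t$ is the largest $e\in\{0,\dots,E\}$ for which $WB^e$ divides $t$. It is $-1$ if there is no such $e$. In $[0,T]$, only time 0 has level $E$. The *cap* at time $t$ is
$$L_t=K^{J(E-e(t))}\in[1,L].$$
Thus lower caps are imposed less often. Define $\Lambda_0=1$ and
$$\tilde\Lambda_t(d,v)=\mathbf E\left[\Lambda_{t-1}(d,M_{t-1})(1+f_d(z_t))\mid M_t=v\right],\qquad\Lambda_t=\min\{\tilde\Lambda_t,L_t\}.$$
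Without the caps, this would be the likelihood ratio of state $v$ under target $d$.

If $X$ is a function of $z_1,\dots,z_{t-1}$, then $\mathbf E[X\mid M_{t-1},z_t]=\mathbf E[X\mid M_{t-1}]$. Also, $M_t$ is a function of $(M_{t-1},z_t)$. Induction on $t>t_0$ therefore gives, for each $d$,
$$\tilde\Lambda_t\le\mathbf E\Big[\Lambda_{t_0}+\sum_{t_0<u\le t}\Lambda_{u-1}f_d(z_u)\ \Big|\ M_t\Big],\tag{4.2}$$
$$\tilde\Lambda_t\le\mathbf E\Big[\Lambda_{t_0}\prod_{t_0<u\le t}(1+f_d(z_u))\ \Big|\ M_t\Big].\tag{4.3}$$

We first show that $m$ examples overlap little, even when they are selected in hindsight.

**Lemma 2.** *Except with probability $n^{-C/3}$, every $U\subseteq\{1,\dots,T\}$ with $|U|\le m$ satisfies*
$$\Big\langle\Big(\sum_{u\in U}|f(z_u)|-\ell\Big)_+\Big\rangle\le\varphi .$$

The proof is in Appendix A. The next lemma bounds the growth of the likelihood ratio over an interval of trials.

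**Lemma 3.** *Let $0\le t_0<t_1\le T$ and $\psi=\varphi+L^2s\ell(t_1-t_0)\lambda$. Except with probability $n^{-A-3}$,*
$$\pi\{d:\tilde\Lambda_{t_1}(d,M_{t_1})>K^JL_{t_0}\}\le2\psi .$$

**Proof.** For $t_0<t\le t_1$ let $H_i(t,v)=\{d:\tilde\Lambda_t(d,v)>K^iL_{t_0}\}$, and let $H_i(t_0,v)=\emptyset$. Put $\mu_i=\psi+n^{-i\delta/2}$. Let $\beta_i$ be the probability that $\pi(H_i(t,M_t))>\mu_i$ for some $t$ in the interval. Then $\beta_0=0$ and $\mu_J\le2\psi$. We bound $\beta_i$ by induction on $i$.

Fix $i\ge1$, $t$ and $v$. Write $H=H_i(t,v)$ and $\mu=\pi(H)$. The set $H$ is not random, so
$$X_u=\langle1_H\Lambda_{u-1}f(z_u)\rangle,\qquad t_0<u\le t,$$
are martingale differences. They satisfy $|X_u|\le bL\mu$, and by C2 their conditional variances are at most $\lambda L^2\mu$. Let $Z$ be their sum. Averaging (4.2) over $H$ gives
$$(K^i-1)L_{t_0}\,\mu\le\mathbf E[Z\mid M_t=v].\tag{4.4}$$
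Call $u$ *large* if $|X_u|>L(\mu+\varphi)/(sn^\delta)$. By C4, this has conditional probability at most $n^{-C}2^{-s/m}$.

*The terms that are not large.* We use Freedman's inequality [7] in the following form. If martingale differences are bounded by $R$ in absolute value and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vx}+Rx$ with probability at most $e^{-x}$.

Deleting the large terms changes the conditional means by at most $TbL\mu n^{-C}\le\mu$ in total. Taking $x=s\ell$, we find that except with probability $e^{-s\ell}$ the remaining terms sum to at most
$$\mu+L\sqrt{2s\ell(t_1-t_0)\lambda\mu}+2L\ell n^{-\delta}(\mu+\varphi)\le3\mu+\psi.\tag{4.5}$$

*The large terms.* The probability that there are at least $m$ of them is at most
$$(Tn^{-C}2^{-s/m})^m\le2^{-s}n^{A-C}.$$
Both failure probabilities allow a union bound over the at most $T2^s$ pairs $(t,v)$. Let $\mathcal G$ be the event that all of the following hold:

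- for every $(t,v)$, the bound (4.5) holds and fewer than $m$ terms are large;
- the conclusion of Lemma 2 holds;
- for every $u$, the set $H_{i-1}(u-1,M_{u-1})$ has measure at most $\mu_{i-1}$ and satisfies the inequality of C3 with $z=z_u$.

The set in the last item is determined before $z_u$ is drawn. Hence $\Pr[\mathcal G^c]\le\beta_{i-1}+2n^{-C/3}$ when $C$ is large.

Outside that set we have $\Lambda_{u-1}\le K^{i-1}L_{t_0}$, and inside it we have $\Lambda_{u-1}\le L$. Apply Lemma 2 to the first part and C3 to the second. On $\mathcal G$, the large terms sum to at most
$$K^{i-1}L_{t_0}(\ell\mu+\varphi)+Ln^{-\delta}(\mu_{i-1}+\varphi).\tag{4.6}$$

*Completing the induction.* Suppose that $\Pr[\mathcal G^c\mid M_t=v]\le1/(bLT)$. Then $\mathcal G^c$ contributes at most $\mu$ to the right side of (4.4). Combining (4.4)–(4.6) and dividing by $K^{i-1}L_{t_0}\ge1$ gives
$$(K-5-\ell)\,\mu\le3\psi+n^{-\delta/2}\mu_{i-1}.$$
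Since $K\ge\ell+11$ for large $n$, this implies $\mu\le\mu_i$.

By Markov's inequality, the other states at time $t$ have total probability at most $bLT\Pr[\mathcal G^c]$. Summing over $t$ gives
$$\beta_i\le n^{2A+1}(\beta_{i-1}+2n^{-C/3}).$$
As $J$ does not depend on $C$, a large enough $C$ gives $\beta_J\le n^{-A-3}$. □

**Proof of Theorem 2.** By (4.3) with $t_0=0$, the function $\Lambda_t$ is at most the true likelihood ratio of $M_t$. The latter has mean 1. The mean of $\Lambda_t$ is at least $1-\Gamma$, where
$$\Gamma=\sum_{u\le T}\mathbf E\big\langle(\tilde\Lambda_u-L_u)_+\big\rangle.$$
So under the true distribution a guess is correct with probability at most $\Gamma+L/|\Theta|$. It remains to bound $\Gamma$.

For a time $u\ge1$ of level $e$, let $t_0$ be the last multiple of $WB^{e+1}$ before $u$. Then $K^JL_{t_0}\le L_u$.

Suppose first that $e=-1$. For any fixed integer $q\ge2$ we have $\mathbf E(1+f_d)^q=1+O(\chi)$. By (4.3), Jensen's inequality and $u-t_0\le W$, it follows that $\mathbf E\tilde\Lambda_u^q=O(L_{t_0}^q)$. Thus
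$$\mathbf E(\tilde\Lambda_u-L)_+\le L^{1-q}\,\mathbf E\tilde\Lambda_u^q=O(LK^{-Jq}).$$
For a large enough constant $q$, these times contribute $O(n^{-2})$ in total.

Now suppose that $e\ge0$. Since $\tilde\Lambda_u\le(1+b)L$, Lemma 3 bounds the contribution of $u$ by
$$O(L)\left(\varphi+L^2s\ell WB^{e+1}\lambda+n^{-A-3}\right).$$
There are at most $T/(WB^e)$ times of level $e$, and there are constantly many levels. Therefore
$$\Gamma=O\left(LT\chi\varphi+L^3B\ell\,sT\lambda+n^{-2}\right).$$
Since $L^3B\ell=o(n^\delta)$, this proves (4.1). □

## 5. The regret of algorithms with bounded memory

### 5.1. Disjunctions in the framework

Fix $k$, and let $\Theta$ consist of the disjunctions of exactly $k$ variables. Let all attributes of all instances be independent, each equal to 0 with probability $p$. Assume $p\to0$ and $p\ge\omega$, where $\omega=k^2\ell/n$. A target takes the value 0 with probability $\varepsilon=p^k$.

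With $\xi_i=1[x_i=0]-p$ and $\xi_S=\prod_{i\in S}\xi_i$, we have
$$1-d(x)=\sum_{S\subseteq d}p^{k-|S|}\xi_S .$$
The terms of low degree would make $\lambda$ too large, so we remove them. For $1\le j\le k$, let $q_d$ be the sum of the terms with $|S|\ge j$.

In the true model, $\Pr[y=0\mid x]=\nu+(1-2\nu)(1-d(x))$. In the *modified model* this probability is $\nu+(1-2\nu)q_d(x)$. It lies in $[\nu/2,1-\nu/2]$ for large $n$, because $|1-d-q_d|\le2^kp$.

Under $Q$, let the label be independent of $x$ and equal to 0 with probability $\nu$. The modified model is then $(1+f_d)Q$ with
$$f_d(x,y)=\alpha(y)q_d(x),\qquad\alpha(0)=\frac{1-2\nu}{\nu},\quad\alpha(1)=-\frac{1-2\nu}{1-\nu},$$
and we can take $b=2/\nu$.

**Lemma 4.** *The following hold, with constants that depend only on $k$ and $\nu$.*

(a) *The distributions of $T$ examples in the two models are within total variation distance $O(\sqrt{T\varepsilon^2p^{-j}})$.*

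(b) *C1 and C2 hold with $\chi=O(\varepsilon)$ and $\lambda=O(\varepsilon^2(pn)^{-j})$.*

(c) *For each integer $0\le i\le k$ and each $H$, except with $Q$-probability $2^{-\ell}$,*
$$\langle1_H|f(z)|\rangle\le O(p^{k-i})\,(\pi(H)+\omega^i).$$

(d) *For $2\le r\le n/k^2$ and each $h$ with $|h|\le1$, except with $Q$-probability $2^{-r}$,*
$$|\langle hf(z)\rangle|=O((r/n)^{j/2}).$$

The proof is in Appendix B.

To pass from guessing to regret, note that distinct members of $\Theta$ disagree with probability at least $2\varepsilon(1-p)\ge\varepsilon$. The state $M_t$ determines the classifier used on the next trial, and at most one member of $\Theta$ is at distance less than $\varepsilon/2$ from this classifier. Take that member as the guess. If for each $t<T$ the guess is correct with probability at most $1/2$, then (2.1) gives
$$\text{regret}\ \ge\ (1-2\nu)\,\varepsilon T/4.\tag{5.1}$$

### 5.2. Arbitrary instances

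**Theorem 3.** *Fix $\nu\in(0,1/2)$, $A\ge1$ and $\delta\in(0,1)$. There is a constant $k_0$ such that, for all large $n$, all $k_0\le k\le n$, all $T\le n^A$ and all $s\le nT$,*
$$R(n,k,T,s)\ge n^{-\delta}\min\{\sqrt T,\ nT/s\}.$$
*If also $s\ge n\lceil\log_2(2T+1)\rceil$, then $R(n,k,T,s)=O(k\log n\cdot\min\{\sqrt T,\ nT/s\})$.*

**Proof.** The upper bound follows from Lemma 1 and Theorem 1. For the lower bound, put
$$\gamma=\delta/5,\quad i=\lceil A\rceil+2,\quad j=\lceil(4i+2)/\gamma\rceil,\quad k_0=\lceil2(A+1)j/\gamma\rceil.$$
Use Section 5.1 with targets of size $k_0$ and
$$V=\max\{\sqrt T,s/n\},\quad\varepsilon=n^{-4\gamma}/V,\quad m=\lceil n^{2\gamma}V\rceil,\quad\varphi=\omega^i.$$
Since $n^{-A-1}\le\varepsilon\le n^{-4\gamma}$, we have $p\to0$ and $p^{-i}\le p^{-j}\le n^{\gamma/2}$. We apply Theorem 2 with $\gamma$ in place of $\delta$ and $i$ in place of $A$.

Condition C3 follows from Lemma 4(c), because $p^{k_0-i}\le\varepsilon n^{\gamma/2}=o(1/(mn^\gamma))$.

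For C4, use Lemma 4(d) with $r=n^{1-\gamma}$. Its bound is $O(n^{-2i-1})$, whereas $\varphi/(sn^\gamma)\ge n^{-2i}$. Its failure probability is small enough because $s/m\le n^{1-2\gamma}$.

Since $pn\ge\sqrt n$, Lemma 4(b) shows that both $sT\lambda$ and $T\chi\varphi$ are $O(1/n)$. So every guess succeeds with probability $o(1)$ in the modified model. The same holds in the true model by Lemma 4(a), since $T\varepsilon^2p^{-j}\le n^{-7\gamma}$. Now apply (5.1), noting that $\varepsilon T=n^{-4\gamma}\min\{\sqrt T,nT/s\}$. □

The dependence of Theorem 1 on $k$ is also nearly optimal when the memory is not too large.

**Corollary 1.** *Fix $\nu$, $A$ and $\delta$ as in Theorem 3. There is a constant $k_1$ such that, for large $n$, if $k_1\le k\le n^{1-\delta}$, $9k\le T\le n^A$ and $s\le n\sqrt T/k^{3/2}$, then $R(n,k,T,s)\ge n^{-\delta}\sqrt{kT}$.*

**Proof.** Let $k_1$ be the constant of Theorem 3 for the parameters $2A/\delta$ and $\delta/2$. Run $\lfloor k/k_1\rfloor$ independent copies of its hard distribution in succession. Each copy has its own $n'=\lfloor n/k\rfloor$ variables and lasts $T'=\lfloor T/k\rfloor$ trials, during which all other attributes are 0. The target is the union of the targets of the copies.

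The state at the start of a copy is independent of that copy's target. Also $s\le3n'\sqrt{T'}\le n'T'$. So each copy contributes regret at least $n^{-\delta/2}\sqrt{T'}/3$. □

### 5.3. Independent attributes

In Theorem 3 the memory is a small power of the number of disjunctions. When it is a larger power, counters for short disjunctions become useful.

Let $R_a(n,k,T,s)$ be the least regret of an $s$-bit algorithm for a uniformly random target of exactly $k$ variables, when the attributes are independent and equal 0 with probability $p=n^{-a}$. The algorithm may depend on $a$.

**Theorem 4.** *Fix $\nu\in(0,1/2)$, $k$, $a\in(0,1)$, $\sigma>1$ and $\tau$. Suppose that*
$$\rho=\min\{\tau-ak,\ \ a(k-\sigma),\ \ k-\sigma/a\}\ \ge\ 3.$$
*Then, for $s=\lfloor n^\sigma\rfloor$, $T=\lfloor n^\tau\rfloor$ and all large $n$,*
$$n^{\rho-3}\le R_a(n,k,T,s)\le n^{\rho+3/a}.$$

**Proof.** *Lower bound.* Consider only the first $T'=\lfloor n^{ak+\rho-5/2}\rfloor\le T$ trials. Apply Theorem 2 with $\delta=a/4$, $m=s$ and
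$$j=\lceil\sigma\rceil\le k,\qquad i=k-\lfloor\sigma/a\rfloor-2\ge\rho-2,\qquad\varphi=\omega^i.$$
Since $p^{k-i}\le n^{-\sigma-a}$, Lemma 4(c) gives C3. It also gives C4, because $m=s$. Moreover,
$$T'\varepsilon^2p^{-j}\le n^{-3/2},\qquad sT'\lambda=O(n^{-3/2}),\qquad T'\chi\varphi=O(n^{-1/2}\ell^k).$$
By Theorem 2 and Lemma 4(a), every guess succeeds with probability $o(1)$. Then (5.1) gives regret $\Omega(n^{\rho-5/2})$.

*Upper bound.* We give one algorithm for each term of $\rho$. Always predicting 1 has regret at most $\varepsilon T\le n^{\tau-ak}$. The other two algorithms predict 1 until they have identified the target, and then follow it.

Both use the following test for a set $S$ of $j\le k$ variables. The quantity $1[x_S=0]\,(1[y=0]-\nu)$ has second moment at most $p^j$ and mean $(1-2\nu)p^{|S\cup d|}$. This mean is $(1-2\nu)\varepsilon$ if $S\subseteq d$, and at most $p$ times that otherwise. By Bernstein's inequality, its sum over
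$$T_j=\lceil c\,\varepsilon^{-2}p^j\ln n\rceil$$
trials decides whether $S\subseteq d$ with error probability at most $1/(Tn^{2k})$, for a large constant $c$.

The second algorithm takes $j=\lceil\sigma\rceil-1$ and tests all $j$-sets at once. It uses $O(n^j\log n)\le s$ bits, and it takes the union of the accepted sets as the target. Its regret is at most $\varepsilon T_j+1\le n^{a(k-\sigma)+1}$.

The third algorithm takes $u=\lceil(\sigma-1)/a\rceil-1$ and goes through the sets $S$ of size $k-u$ in turn. It spends $T_k$ trials on each, storing only the examples with $x_S=0$. By the Chernoff bound, except with total probability $1/T$, there are always $O(n^{au}\log n)$ such examples. They fit in memory because $au+1<\sigma$. They also determine the test for every $k$-set containing $S$, so the target is found once $S\subseteq d$. The regret is $O(n^{k-u}\log n)\le n^{k-\sigma/a+3/a}$. □

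The error in the exponent does not depend on $k$, so it is negligible compared with $n^k$ when $k$ is large. For long horizons, at this precision, counting is optimal up to $\sigma=ak/(1+a)$. Selective storage is optimal from there until $\sigma$ approaches $ak$.

Taking $a$ close to 1 shows that, for fixed $k\ge6$, every algorithm with at most $n^{k-4}$ bits has regret at least $\sqrt n$ over $n^{2k}$ trials. The direct algorithm has regret $O(\log n)$ on the same problem. This extreme case is close to the problem of Shamir [17].

## 6. Conclusions

Without noise, Winnow's $n$ weights give essentially the guarantee of a direct algorithm. At any constant noise rate this is no longer so. For polynomial horizons and large constant $k$, indirect algorithms have worst-case regret about $\sqrt T$, and a change to Winnow's update policy attains this rate. For independent attributes, Theorem 4 shows how the regret falls as the memory grows toward one weight per disjunction.

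Theorem 3 leaves a factor of $k$ undetermined in its second term. We also do not know whether arbitrary instances can force more regret than independent attributes when the memory is $n^{\Theta(k)}$. Our results concern memory and random noise, and they do not settle the cost of polynomial running time under adversarial label errors.

## Appendix A. Proof of Lemma 2

Write $F_u=|f(z_u)|$, a function on $\Theta$ with values in $[0,b]$. Fix $U$ and scan it in increasing order. Let $G_u$ be the sum of the functions accepted before time $u$. Accept $u$ if the inequality of C3 holds for $z_u$ and each of the sets $\{G_u\ge2ib\}$, $0\le i<J$.

These sets are determined by earlier examples, so each index is rejected with conditional probability at most $Jn^{-C}$. The probability that some nonempty $U$ has at least half of its indices rejected is therefore at most
$$\sum_{r\ge1}(2T)^r(Jn^{-C})^{r/2}\le n^{-C/3}.$$
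Assume that this does not happen.

Let $G$ be the final accepted sum for a set $U$ with $|U|\le m$, and put $a_i=\pi\{G\ge2ib\}$. At each $d$, the terms accepted while $G_u<2ib$ add up to at most $(2i+1)b$. Hence
$$a_{i+1}\le\big\langle(G-(2i+1)b)_+\big\rangle\le\sum_{u\text{ accepted}}\big\langle1[G_u\ge2ib]\,F_u\big\rangle\le n^{-\delta}(a_i+\varphi).$$
By induction, $a_i\le n^{-i\delta}+\varphi$. In particular $a_{J-1}\le2\varphi$, and so $\langle(G-2Jb)_+\rangle\le3n^{-\delta}\varphi$.

Now repeat the procedure on the set of rejected indices. This splits $U$ into at most $1+\log_2m$ accepted classes. For large $n$ we have $2Jb(1+\log_2m)\le\ell$ and $3n^{-\delta}(1+\log_2m)\le1$. Adding the bounds for the classes proves the lemma. □

## Appendix B. Proof of Lemma 4

The functions $\xi_S$ are orthogonal, with $\mathbf E\xi_S^2\le p^{|S|}$. We also use $\pi\{d\supseteq S\}\le(k/n)^{|S|}$ and $|\alpha|\le1/\nu$.

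(a) The removed terms have total squared norm at most $2^k\varepsilon^2p^{-j}$. The label probabilities in both models are bounded away from 0 and 1, so the relative entropy per example is $O(\varepsilon^2p^{-j})$. The claim follows from Pinsker's inequality.

(b) C1 follows from $\mathbf Eq_d^2\le\mathbf E(1-d)^2=\varepsilon$. For C2, write
$$\langle hq\rangle=\sum_{|S|\ge j}c_S\,\xi_S,\qquad c_S=p^{k-|S|}\langle h\,1[d\supseteq S]\rangle.\tag{B.1}$$
By orthogonality and the Cauchy–Schwarz inequality,
$$\mathbf E\langle hq\rangle^2\le\sum_{|S|\ge j}p^{2k-|S|}(k/n)^{|S|}\langle h^21[d\supseteq S]\rangle\le2^k\varepsilon^2\Big(\frac k{pn}\Big)^j\langle h^2\rangle.$$

(c) This is a moment estimate of the kind used for polynomial concentration [12]. Put $\zeta_v=p+|\xi_v|$. These variables are independent, lie in $[0,1]$, and have mean at most $3p$. Also $|q_d|\le\prod_{v\in d}\zeta_v$.

Let $Y=\langle1_H\prod_{v\in d}\zeta_v\rangle$. For independent $d_1,\dots,d_\ell\sim\pi$,
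$$\mathbf EY^\ell\le\mathbf E_{d_1,\dots,d_\ell}\Big[(3p)^{|d_1\cup\dots\cup d_\ell|}\prod_l1_H(d_l)\Big].$$
We average over the $d_l$ one at a time, starting with the last. The union of the earlier ones has at most $k\ell$ elements, so $d_l$ meets it in exactly $u$ elements with probability at most $\omega^u$. Each step therefore contributes a factor of at most
$$\sum_{u=0}^k(3p)^{k-u}\min\{\pi(H),\omega^u\}\le(k+1)(3p)^{k-i}(\pi(H)+\omega^i).$$
Here we used $\pi(H)$ for $u\le i$ and $\omega^u$ for $u>i$, together with $\omega\le3p\le1$. By Markov's inequality, $Y$ exceeds twice this bound with probability at most $2^{-\ell}$.

(d) When $|h|\le1$, the coefficients in (B.1) satisfy
$$\sum_{|S|=u}c_S^2\le\binom ku(k/n)^u\le(k^2/n)^u.$$
Each $\xi_v$ is centered and lies in $[-1,1]$, so it is a conditional expectation of a uniform random sign. By multilinearity and Jensen's inequality, replacing the $\xi_v$ by independent uniform signs cannot decrease the $L_r$ norm of (B.1).

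For uniform signs and $r\ge2$, the $L_r$ norm of a polynomial of degree $u$ is at most $r^{u/2}$ times its $L_2$ norm [14, Theorem 9.21]. Thus
$$\|\langle hq\rangle\|_r\le\sum_{u=j}^k(rk^2/n)^{u/2}=O((r/n)^{j/2}).$$
Markov's inequality for the $r$th moment completes the proof. □
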